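\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\PP{\mathbb{P}}
\def\K{\mathcal{K}}\def\cB{\mathcal{B}}\def\cO{\mathcal{O}}\def\eps{\epsilon}
\def\ba{\boldsymbol{a}}\def\bb{\boldsymbol{b}}\def\be{\boldsymbol{e}}
\def\bg{\boldsymbol{g}}\def\bh{\boldsymbol{h}}\def\bk{\boldsymbol{k}}
\def\bl{\boldsymbol{l}}\def\bp{\boldsymbol{p}}\def\bq{\boldsymbol{q}}
\def\br{\boldsymbol{r}}\def\bu{\boldsymbol{u}}\def\bv{\boldsymbol{v}}
\def\bw{\boldsymbol{w}}\def\bx{\boldsymbol{x}}\def\by{\boldsymbol{y}}
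\def\bz{\boldsymbol{z}}\def\bgam{\boldsymbol{\gamma}}\def\bxi{\boldsymbol{\xi}}
\def\bA{\boldsymbol{A}}\def\bB{\boldsymbol{B}}\def\bG{\boldsymbol{G}}
\def\bH{\boldsymbol{H}}\def\bI{\boldsymbol{I}}\def\bJ{\boldsymbol{J}}
\def\bK{\boldsymbol{K}}\def\bP{\boldsymbol{P}}\def\bQ{\boldsymbol{Q}}
\def\bT{\boldsymbol{T}}\def\bZ{\boldsymbol{Z}}
\def\bGam{\boldsymbol{\Gamma}}\def\bTh{\boldsymbol{\Theta}}
\def\Gp{\bar{\boldsymbol{G}}}

\begin{document}
\title{How Calm Can It Get? Sharp Dimension-Free Stability Bounds for Seminorm Minimization with Gaussian Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimizers of a polyhedral seminorm $\Omega$ subject to $\bA\bx=\bb$ are known to be calm in $\bA$ when $\bA$ has full rank and the minimum is positive. The calmness constant depends on the instance. We determine what remains true if the constant may depend neither on $\Omega$ nor on the dimensions. We consider an $m\times n$ Gaussian matrix, a bounded signal and noise of unit length, and assume that the minimum is positive and is attained at a vector whose length is of order one. For $m^{-1/6}\le\eps\le c$, we prove two bounds that hold with high probability. If the unit ball of $\Omega$ is a polyhedron with $f$ faces, then some matrix error of spectral norm at most $\eps$ moves the solution by at least $c\,\eps\log(1/\eps)\,m/\log f-\eps$. For every seminorm, polyhedral or not, no such error moves it by more than $C\sqrt\eps$. Both bounds are attained up to constants by polyhedral norms.
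\end{abstract}

\section{Introduction}
A standard way to choose among the solutions of an underdetermined system $\bA\bx=\bb$, with $\bA\in\R^{m\times n}$, is to minimize a seminorm $\Omega$, such as the $\ell_1$ norm or total variation. Since $\bA$ is rarely known exactly, one wants to understand the regularity of
\[
S(\bA)=\argmin_{\bA\bx=\bb}\Omega(\bx).
\]
Building on Klatte and Kummer \cite{KK}, Gutierrez, Lerman and Stewart \cite{GLS} proved that if $\Omega$ has a polyhedral unit ball, then $S$ is calm at every full-rank $\bA_0$ with positive minimum value. Calmness is a localized form of the estimate $\omega(\eps)=O(\eps)$ for the modulus
\begin{equation}\label{eq:omega}
\omega(\eps)=\sup\{d(\bx,S(\bA_0)) \mid \bx\in S(\bA),\ \norm{\bA-\bA_0}\le\eps\}.
\end{equation}
Their constant and neighborhood depend on $\Omega$ and $\bA_0$, and they explain why their method does not extend to all seminorms. One would like to remove the polyhedral assumption, and to have a bound that remains informative for an error of fixed size as the dimensions grow.

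We show how far these improvements can go for Gaussian $\bA_0$. In the model of Section~\ref{sec:model}, if the minimum is positive and some minimizer has length of order one, then for $m^{-1/6}\le\eps\le c$, with high probability,
\begin{equation}\label{eq:intro}
c\,\eps\log(1/\eps)\,\frac{m}{\log f}\ \le\ \eps+\omega(\eps)\ \le\ C\sqrt{\eps}.
\end{equation}
The right inequality holds for every seminorm. The left one holds whenever the unit ball is a polyhedron with $f$ faces. Thus a Lipschitz bound at scale $\eps$ with a fixed constant requires $(1/\eps)^{cm}$ faces, so the finiteness that yields calmness in \cite{GLS} also prevents it from being uniform. Neither inequality can be improved. Both follow from a formula for the order of $\eps+\omega(\eps)$ that applies to each seminorm separately.

Earlier stability results are of two kinds. The first kind concerns a fixed instance. Nghia et al.\ \cite{NPVV} characterize isolated calmness in $\bb$ and show that it can fail for a non-polyhedral norm. Fadili, Nghia and Tran \cite{FNT} obtain a square-root recovery rate under quadratic growth, with an instance-dependent constant. Chaudhry, Monod and Yano \cite{CMY} bound the Hoffman constants of $\ell_1$-type problems and study their dependence on the dimension. The second kind bounds the distance from a solution to the true signal \cite{BA,CLV,HS,KZSS,KP}. Such bounds can be dimension-free, but at a fixed noise level they do not tend to zero with $\eps$. Closer to our question is the local stability of the Gaussian Lasso proved by Miolane and Montanari \cite{MM}, which relies on the $\ell_1$ structure and on a positive penalty parameter. We know of no earlier bound on \eqref{eq:omega} that tends to zero with $\eps$ uniformly over seminorms and dimensions, and of no lower bound in terms of $f$.

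Section~\ref{sec:background} fixes the model and collects standard tools. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:conclusion} discusses their limits.

\section{Background}\label{sec:background}
Vectors and matrices are boldfaced, and $\norm{\cdot}$ is the Euclidean or the spectral norm. We write $\norm{\cdot}_*$ for the trace norm and $\bP_V$ for the orthogonal projection onto a subspace $V$.

\subsection{The Model}\label{sec:model}
A random vector or matrix is \emph{normalized Gaussian} if its entries are independent $N(0,1/m)$ variables. We fix $M\ge1$ and assume that $m\le n$, that $\bA_0\in\R^{m\times n}$ is normalized Gaussian, and that
\[
\bb=\bA_0\bx^*+\bw,\qquad \norm{\bx^*}\le M,\qquad \norm{\bw}=1,
\]
where $\Omega$, $\bx^*$ and $\bw$ are deterministic. The choice $\bx^*=0$ gives an arbitrary fixed unit vector $\bb$. The vector $\bb$ does not change when $\bA_0$ is perturbed.

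The positive constants $C,c$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $M$. An event is \emph{negligible} if its probability is at most $C\exp(-cm^{1/5})$, and it holds \emph{w.h.p.}\ if its complement is negligible. We may therefore assume that $m$ is large. We put
\[
\theta=m^{-2/5}.
\]
By Gaussian concentration, an $O(1)$-Lipschitz function of a normalized Gaussian vector has variance $O(1/m)$ and is w.h.p.\ within $\theta/20$ of its mean.

\subsection{Projections onto Cones}\label{sec:cones}
Let $\K\subset\R^N$ be a closed convex cone with polar $\K^\circ$ and metric projection $\Pi$. Every $\bz$ is the sum of the orthogonal vectors
\[
\bp=\Pi\bz\in\K,\qquad \bq=\bz-\Pi\bz\in\K^\circ .
\]
The map $\Pi$ is the gradient of $\frac12\norm{\Pi\bz}^2$. Its Jacobian $\bJ$ exists almost everywhere, is symmetric, and satisfies $0\preceq\bJ\preceq\bI$.

Suppose that $\K$ is polyhedral and $F$ is a face with span $V$. Let $\cO_F$ be the sum of the relative interior of $F$ and the interior of $\K^\circ\cap V^\perp$ in $V^\perp$. The open sets $\cO_F$ partition $\R^N$ up to a null set, and $\Pi=\bP_V$ on $\cO_F$.

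For $0<t\le1$, let $\rho=\sqrt{1-t^2}$ and $\bz'=\rho\bz+t\bg$, where $\bz,\bg$ are independent and normalized Gaussian. Decompose $\bz'=\bp'+\bq'$ as above. We define the \emph{defect} of $\K$ by
\begin{equation}\label{eq:zeta}
\zeta(t)=\tfrac12\E\ip{\bp-\bp'}{\bq-\bq'}=-\E\ip{\bp}{\bq'}=\E\ip{\bp}{\bp'}-\rho\,\E\norm{\bp}^2 .
\end{equation}
It is nonnegative, and $\zeta(1)=\norm{\E\bp}^2$. We write $\Phi(\rho)=m\zeta(t)$ for the same quantity computed with standard Gaussian vectors.

\begin{lemma}\label{lem:scale}
The function $\Phi$ is convex, and $\frac14(s/t)^4\zeta(t)\le\zeta(s)\le(s/t)^2\zeta(t)$ for $0<s\le t\le1$.
\end{lemma}
\begin{proof}
Let $a_k$ be the squared norm of the degree-$k$ part of the Hermite expansion of $\Pi$. Then $\Phi(\rho)=\sum_k a_k(\rho^k-\rho)$ is convex and vanishes at $1$, so $\Phi(\rho)/(1-\rho)$ is nonincreasing. Gaussian integration by parts gives $\sum a_k=\E\tr\bJ\ge\E\tr\bJ^2=\sum ka_k$. Hence
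\[
\frac{\Phi(\rho)}{(1-\rho)^2}=\frac{\sum a_k-\sum ka_k}{1-\rho}+\sum_{k\ge2}a_k\sum_{j=0}^{k-2}(k-1-j)\rho^j
\]
is nondecreasing. Now use $t^2=(1-\rho)(1+\rho)$.
\end{proof}

\subsection{Gordon's Inequalities}
For a nonempty set $T$ in the centered ball of radius $R$, let $W(T)=\E\sup_{\bv\in T}\ip{\bg}{\bv}$, with $\bg$ normalized Gaussian. This mean is within $R/\sqrt m$ of the median. Let $\bGam$ be normalized Gaussian with $m$ or $m-1$ rows. Gordon's inequalities \cite{G85,G88} and concentration give, w.h.p.,
\begin{align}
\inf_{\bv\in T}\norm{\bGam\bv}&\ge1-W(T)-\theta/10\quad\text{if $T$ consists of unit vectors},\label{eq:G1}\\
\inf_{\norm{\by}=1}\ \sup_{\bv\in T}\ip{\by}{\bGam\bv}&\ge W(T)-(1+\theta/10)R.\label{eq:G2}
\end{align}
If $T$ is the intersection of $\K$ with the unit ball, then $\sup_{\bv\in T}\ip{\bz}{\bv}=\norm{\Pi\bz}$. Thus \eqref{eq:G2} yields
\begin{equation}\label{eq:onto}
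\E\norm{\bp}^2\ge1+\theta/2\quad\Longrightarrow\quad\min_{\norm{\by}=1}\norm{\Pi\bGam^T\by}\ge\theta/10\quad\text{w.h.p.}
\end{equation}

\subsection{Singular Values and Mutual Information}\label{sec:facts}
We need two more published facts. First, for $d\ge m$, the singular values of a standard Gaussian $m\times d$ matrix have the same law as those of an $m\times m$ lower bidiagonal matrix with independent entries, whose diagonal is $\chi_d,\dots,\chi_{d-m+1}$ and whose subdiagonal is $\chi_{m-1},\dots,\chi_1$ \cite{Sil}.

Second, let $\bz$ have finite second moment, and let $\by_s$ be $\sqrt s\,\bz$ plus independent standard Gaussian noise. Guo, Shamai and Verd\'u \cite{GSV} proved that the mutual information satisfies
\begin{equation}\label{eq:immse}
I(\bz;\by_r)=\frac12\int_0^r\E\norm{\bz-\E[\bz\mid\by_s]}^2\,ds.
\end{equation}

\section{The Main Theorems and Their Proofs}\label{sec:main}

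\begin{theorem}\label{thm:main}
Assume the model of Section~\ref{sec:model}, let $\Omega$ be any seminorm on $\R^n$, and let $m^{-1/6}\le\eps\le c$. Then w.h.p.\ the following hold for every $\bx_0\in S(\bA_0)$ with $\Omega(\bx_0)>0$ and $\norm{\bx_0}\le M$.
\begin{enumerate}
\item If $\norm{\bA-\bA_0}\le\eps$ and $\bx\in S(\bA)$, then $\norm{\bx-\bx_0}\le C\sqrt\eps$.
\item If $\norm{\bx_0}\ge1/M$ and the unit ball of $\Omega$ is a polyhedron with $f$ nonempty faces of all dimensions, then
\[
\eps+\omega(\eps)\ge c\,\eps\log(1/\eps)\,\frac m{\log f}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $n=8m$, $\bx^*=0$, $M=6$ and $m^{-1/6}\le\eps\le c$. For each integer $0\le k\le m$ there is a polyhedral norm with $\log f\asymp m+k\log(1/\eps)$ such that, w.h.p., every $\bx_0\in S(\bA_0)$ satisfies $1/M\le\norm{\bx_0}\le M$, and
\[
\omega(\eps)\asymp\min(\sqrt\eps,\ \eps m/k).
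\]
\end{theorem}

The case $k=0$, where the norm is $\ell_\infty$, shows that part 1 of Theorem~\ref{thm:main} is sharp. The cases $k\ge m/\log(1/\eps)$ show that part 2 is sharp for every order of $\log f$ from $m$ to $m\log(1/\eps)$.

In Section~\ref{sec:reduce} we attach one deterministic cone to the problem and state Theorem~\ref{thm:order}, which expresses the order of $\omega$ through the defect of this cone. Sections~\ref{sec:cubic} and~\ref{sec:faces} bound the defect and deduce Theorem~\ref{thm:main}. Sections~\ref{sec:plant}--\ref{sec:lower} prove Theorem~\ref{thm:order}, and Section~\ref{sec:examples} treats the examples.

\subsection{One Cone Determines the Order of $\omega$}\label{sec:reduce}
Let $N=n+1$, $\ba=(-\bx^*,1)$ and $\hat\bx=(\bx,0)+\ba$. A matrix $\bH\in\R^{m\times N}$ encodes the data $(\bA_H,\bb_H)$, where $\bA_H$ consists of its first $n$ columns and $\bb_H=-\bH\ba$. Then $\bH\hat\bx=\bA_H\bx-\bb_H$. Our data are encoded by $\bG_0=[\bA_0,-\bw]$.

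Multiplying $\bA_0$ and $\bw$ on the left by an orthogonal matrix changes none of our statements. We may thus take $\bw$ uniform on the sphere and independent of $\bA_0$. Rescaling the last column of $\bG_0$ by an independent length gives a normalized Gaussian matrix $\bG$ with
\begin{equation}\label{eq:G0}
\norm{\bG-\bG_0}\le\theta/20\quad\text{w.h.p.}
\end{equation}
For $0\le\mu<\infty$ define
\[
\K_\mu=\{(\bx,0)+s\ba\mid s\ge0,\ \Omega(\bx)\le\mu s\},
\]
and let $\K_\infty=\{\bv\mid v_N\ge0\}$. Let $\mu_0$ be the minimum of $\Omega$ subject to $\bA_0\bx=\bb$, and put $\kappa=1/(36M^2)$. We choose $\mu$ so that the statistical dimension \cite{ALMT} of $\K_\mu$ is slightly above $m$.

\begin{lemma}\label{lem:cone}
Either the event that $\mu_0>0$ and some $\bx_0\in S(\bA_0)$ has $\norm{\bx_0}\le M$ is negligible, or there is $0<\mu<\infty$ such that $\mu_0\le\mu$ w.h.p.\ and $\K=\K_\mu$ satisfies
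\begin{equation}\label{eq:cone}
\E\norm{\bp}^2=1+\theta,\qquad\E p_N\ge\kappa,\qquad-\E\ip{\bq}{\ba}\ge\kappa/2.
\end{equation}
\end{lemma}
\begin{proof}
The quantity $\E\norm{\bp}^2$ is continuous and nondecreasing in $\mu\in[0,\infty]$. Suppose that it is at least $1+\theta$ for some finite $\mu$. By \eqref{eq:onto} and \eqref{eq:G0}, w.h.p.\ the convex cone $\bG_0\K_\mu$ lies in no half-space, so it equals $\R^m$. Some $\bv\in\K_\mu$ then has $\bG_0(\bv+\ba)=0$, and therefore $\mu_0\le\mu$. If this applies with $\mu=0$, the first alternative holds. Otherwise choose $0<\mu<\infty$ with $\E\norm{\bp}^2=1+\theta$, or $\mu=\infty$ if there is none. In both cases $\E\norm{\bp}^2\le1+\theta$, and $\mu_0\le\mu$ w.h.p.

Let $T$ be the set of unit vectors $\bv\in\K_\mu$ with $v_N\ge1/(3M)$. If $\mu_0\le\mu$ and $\norm{\bx_0}\le M$, then $\hat\bx_0/\norm{\hat\bx_0}\in T\cap\ker\bG_0$. For $\bv\in T$,
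\[
\ip{\bz}{\bv}\le\ip{\bp}{\bv}\le(1-2\kappa)\norm{\bp}+p_N.
\]
If $\E p_N<\kappa$, then $W(T)\le1-\kappa+\theta$, and \eqref{eq:G1} gives the first alternative. So assume $\E p_N\ge\kappa$. This excludes $\mu=\infty$, for which $\E p_N\le m^{-1/2}$.

Finally, $\bar\bp=\E\bp$ lies in $\K$, and $-\bar\bp=\E\bq$ lies in $\K^\circ$. Since $\Omega$ is even, $2\bar p_N\ba-\bar\bp\in\K$. Hence $2\bar p_N\ip{\bar\bp}{\ba}\ge\norm{\bar\bp}^2\ge\bar p_N^2$, which is the last claim.
\end{proof}

Theorem~\ref{thm:main} is immediate under the first alternative, so we fix $\K=\K_\mu$ satisfying \eqref{eq:cone}. By Lemma~\ref{lem:scale}, $\zeta(t)/t$ increases strictly from $0$ to $\zeta(1)\in[\kappa^2,2]$. For $\eps\le\kappa^2$ we define $t_\eps$ by
\[
\zeta(t_\eps)=\eps\,t_\eps .
\]
The same lemma gives
\begin{equation}\label{eq:tscale}
t_\eps\ge\eps/2,\qquad t_\eps/L\le t_{\eps/L}\le(4/L)^{1/3}\,t_\eps\quad\text{for }L\ge1.
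\end{equation}

\begin{theorem}\label{thm:order}
Assume \eqref{eq:cone} and $m^{-1/6}\le\eps\le c$. Then w.h.p.\ the following hold.
\begin{enumerate}
\item The union of the sets $S(\bA)$ over $\norm{\bA-\bA_0}\le\eps$ has diameter at most $Ct_\eps$.
\item If $S(\bA_0)$ contains a vector of norm at least $1/M$, then $\eps+\omega(\eps)\ge c\,t_\eps$.
\end{enumerate}
\end{theorem}

\subsection{The Defect Is at Least Cubic}\label{sec:cubic}
Lemma~\ref{lem:scale} gives $\zeta(t)\ge t^4\zeta(1)/4$, which would lead only to the exponent $1/3$. The sharp exponent needs the following inequality.

\begin{proposition}\label{prop:cubic}
For every closed convex cone, in every dimension, $\zeta(t)\ge t^3\zeta(1)/34$.
\end{proposition}

For the orthant this is a statement about the noise sensitivity of half-lines, as in \cite{KO}. In general the Jacobians at different points do not commute. We control their commutators by a Korn-type inequality in the trace norm, in the spirit of geometric rigidity \cite{FJM}.

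\begin{lemma}\label{lem:korn}
Let $\varphi:\R^N\to\R^N$ be $1$-Lipschitz with symmetric Jacobian $D\varphi$, and let $\bg,\bgam$ be independent standard Gaussian vectors. Put
\[
\bB=\E D\varphi(\bg),\quad\bTh=\bI-\bB^2,\quad\bT_k=\E[g_kD\varphi(\bg)],\quad\bT=\sum_k\gamma_k\bT_k.
\]
Then $\E\norm{\bT\bTh}_*\le\tr\bTh$ and $\E\norm{\bB\bT-\bT\bB}_*\le4\tr\bTh$.
\end{lemma}
\begin{proof}
For a unit vector $\bv$, Bessel's inequality gives $\E\norm{\bT\bv}^2=\sum_k\norm{\bT_k\bv}^2\le1$. Expanding $\bTh\succeq0$ in its eigenvectors proves the first claim.

The field $\bv(\bg)=\bg-\bB\varphi(\bg)$ has Jacobian $\bK=\bI-\bB D\varphi$. The quadratic form of $\bK$ is nonnegative, and $\E\bK=\bTh$. Let $\bZ$ be skew-symmetric. By rotation invariance, $\E\ip{\nabla\psi(\bg)}{\bZ\bg}=0$ for locally Lipschitz $\psi$ whose gradient grows polynomially. Taking $\psi=v_k$ and $\psi=\ip{\bv}{\bZ\bg}$, we get
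\[
\E\ip{\bK\bZ\bg}{\be_k}=0,\qquad
\E\ip{\bK\bZ\bg}{\bZ\bg}=\E\ip{\bv}{\bZ^T\bZ\bg}=\tr(\bZ^T\bZ\bTh).
\]
Moreover, $\E[g_j\partial_kv_i]=\E[(g_jg_k-\delta_{jk})v_i]$ is symmetric in $j,k$. With the trace inner product, this gives
\[
\E\ip{\bK\be_k}{\bZ\bg}=\ip{\bZ}{\E[g_k\bK]}=-\ip{\bZ}{\bB\bT_k}.
\]
Now let $\bZ_1,\dots,\bZ_N$ be skew-symmetric with $\sum_k\bZ_k^T\bZ_k\preceq\bI$. Summing the inequalities $\E\ip{\bK(\be_k+\bZ_k\bg)}{\be_k+\bZ_k\bg}\ge0$ yields
\[
\sum_k\ip{\bZ_k}{\bB\bT_k}\le2\tr\bTh .
\]
Let $\bQ(\bgam)$ be the partial isometry in the polar decomposition of the skew-symmetric matrix $\bB\bT-\bT\bB$. It is skew-symmetric, and Bessel's inequality shows that $\bZ_k=\E[\gamma_k\bQ]$ is an admissible choice. For this choice,
\[
\E\norm{\bB\bT-\bT\bB}_*=\E\ip{\bQ}{\bB\bT-\bT\bB}=2\sum_k\ip{\bZ_k}{\bB\bT_k}\le4\tr\bTh.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cubic}]
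All Gaussian vectors here are standard and independent. Let $\varphi=2\Pi-\mathrm{id}$, and for $0\le\rho<1$ put
\[
\bB(\bxi)=\E_{\bg}D\varphi(\sqrt\rho\,\bxi+\sqrt{1-\rho}\,\bg),\qquad\Delta(\rho)=\E\tr(\bI-\bB(\bxi)^2).
\]
Differentiating \eqref{eq:zeta} gives $\Phi'(\rho)=\E\tr(\bJ(\bz)\bJ(\bz'))-\E\tr\bJ=-\Delta(\rho)/4$.

For fixed $\bxi$, apply Lemma~\ref{lem:korn} to $\bg\mapsto\varphi(\sqrt\rho\,\bxi+\sqrt{1-\rho}\,\bg)/\sqrt{1-\rho}$. The derivative of $\bB(\bxi)$ in the direction $\bgam$ is $\sqrt{\rho/(1-\rho)}\,\bT$. The derivative of $\Psi(\bB)=3\bB-\bB^3$ in the direction $\bT$ is
\[
2\bTh\bT+\bT\bTh+\bB(\bB\bT-\bT\bB),
\]
whose expected trace norm is at most $7\tr\bTh$. Following Maurey and Pisier \cite{Pis}, we integrate along $\bxi\cos\alpha+\bxi'\sin\alpha$, $0\le\alpha\le\pi/2$. On this path position and velocity are independent standard Gaussian vectors, so
\[
\E\norm{\Psi(\bB(\bxi))-\Psi(\bB(\bxi'))}_*\le\frac{7\pi}{2}\,\frac{\Delta(\rho)}{\sqrt{1-\rho}} .
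\]
Since $\norm{\Psi(\bB)-2\bB}_*=\norm{\bB\bTh}_*\le\tr\bTh$, it follows that
\begin{align*}
\Delta(0)-\Delta(\rho)&=\E\tr\big[\bB(\bxi)(\bB(\bxi)-\bB(\bxi'))\big]\\
&\le\E\norm{\bB(\bxi)-\bB(\bxi')}_*\le\Big(1+\frac{5.5}{\sqrt{1-\rho}}\Big)\Delta(\rho).
\end{align*}
Thus $\Delta(\rho)\ge\sqrt{1-\rho}\,\Delta(0)/8$. Convexity of $\Phi$ gives $\Delta(0)/4\ge\Phi(0)$. Integrating from $\rho$ to $1$, we obtain $\Phi(\rho)\ge(1-\rho)^{3/2}\Phi(0)/12$. Finally, $1-\rho\ge t^2/2$.
\end{proof}

\subsection{Few Faces Force a Small Defect}\label{sec:faces}
We next show that the defect at each scale accounts for part of the entropy of the face containing $\bp$.

\begin{proposition}\label{prop:faces}
If $\K$ is polyhedral with $f_\K$ nonempty faces, then
\[
\int_0^1\frac{\Phi(\rho)}{(1-\rho)^2}\,d\rho\le\frac12\log f_\K,
\qquad\text{and hence}\qquad
\frac{\zeta(t)}{t^2}\log\frac1t\le\frac{\log f_\K}{4m}.
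\]
\end{proposition}
\begin{proof}
Let $\bz$ be standard Gaussian, let $F$ be the face with $\bz\in\cO_F$, and let $\by_s$ be as in \eqref{eq:immse}. Denote conditional expectation given $\by_s$ by a bar, and given $(\by_s,F)$ by a tilde. Applying \eqref{eq:immse} with and without conditioning on $F$ gives
\[
\log f_\K\ge I(F;\by_r)=I(\bz;\by_r)-I(\bz;\by_r\mid F)=\frac12\int_0^r\E\norm{\tilde\bz-\bar\bz}^2ds.
\]
Two conditionally independent copies of $\bz$ given $\by_s$ have correlation $\rho=s/(1+s)$. Hence $\Phi(\rho)=-\E\ip{\bar\bp}{\bar\bq}$. The vector $\tilde\bp$ lies in the span of $F$, and $\tilde\bq$ is orthogonal to this span. Therefore
\[
\Phi(\rho)=\E\ip{\tilde\bp-\bar\bp}{\tilde\bq-\bar\bq}\le\tfrac14\E\norm{\tilde\bz-\bar\bz}^2 .
\]
Substituting $ds=d\rho/(1-\rho)^2$ and letting $r\to\infty$ proves the first claim. Since $\Phi(\rho)/(1-\rho)$ is nonincreasing, the integral is at least $\frac{\Phi(\rho)}{1-\rho}\log\frac1{1-\rho}$ for each $\rho$. The second claim follows from $1-\rho\le t^2$.
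\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:order}]
Proposition~\ref{prop:cubic} and $\zeta(1)\ge\kappa^2$ give
\begin{equation}\label{eq:tupper}
t_\eps\le6\sqrt\eps/\kappa,
\end{equation}
which proves part 1. In part 2, $\K$ has $f+1\le f^2$ faces. For small $\eps$ we have $t_\eps\le\eps^{1/4}$, so Proposition~\ref{prop:faces} gives $t_\eps\ge m\eps\log(1/\eps)/(2\log f)$.
\end{proof}

\subsection{A Gaussian Matrix Can Be Replaced by a Planted One}\label{sec:plant}
We draw the solution first and the matrix afterwards. Planting is familiar from random constraint satisfaction \cite{AC}, and Gaussian comparison conditional on an approximate solution appears in \cite{Cel}. We need a version that is uniform over cones.

Let $\bz\in\R^N$, $\bgam\in\R^m$ and $\bGam\in\R^{m\times N}$ be independent and normalized Gaussian. Put $\bv_0=\bp/\norm{\bp}$, $\by_0=\bgam/\norm{\bgam}$ and
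\[
\bGam_0=(\bI-\by_0\by_0^T)\bGam(\bI-\bv_0\bv_0^T),\qquad\Gp=\by_0\bq^T+\bGam_0 .
\]
On the negligible event $\bp=0$, choose $\bv_0$ arbitrarily. Off this event, $\Gp\bv_0=0$ and $\Gp^T\by_0=\bq\in\K^\circ$.

\begin{lemma}\label{lem:plant}
Let $\E\norm{\bp}^2=1+\theta$. For every set $\cB\subset\R^{m\times N}$,
\[
\PP\big(d(\bG,\cB)\le\sqrt\theta\big)\le2\,\PP\big(d(\Gp,\cB)\le7\sqrt\theta\big)+C\exp(-cm^{1/5}).
\]
\end{lemma}
\begin{proof}
It suffices to treat polyhedral cones with $1+\theta/2\le\E\norm{\bp}^2\le1+\theta$. Indeed, take increasing polyhedral cones whose union is dense in $\K$. Their planted matrices converge to $\Gp$ when $\bp\ne0$, and the reverse Fatou lemma applies.

Let $\by$ minimize $\norm{\Pi\bG^T\by}$ on the unit sphere. By \eqref{eq:onto}, we may restrict to the event that the minimum $\sigma$ is positive. Let $F$ be the face containing $\Pi\bG^T\by$ in its relative interior, and let $V$ be its span. The Lagrange condition reads $\bG\bP_V\bG^T\by=\sigma^2\by$.

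For each fixed face, $\bG\bP_V$ almost surely has finitely many unit left singular vectors with positive singular value, and they are independent of $\bG\bP_{V^\perp}$. So almost surely $\bP_{V^\perp}\bG^T\by$ avoids the boundary of $\K^\circ\cap V^\perp$, that is, $\bG^T\by\in\cO_F$. Then $\by$ is a local, and hence global, minimizer of the quadratic form $\norm{\bP_V\bG^T\by}^2$ on the sphere. Thus $\dim F\ge m$, and $\sigma$ is the $m$th singular value of $\bG\bP_V$.

Now let $F$ be any face of dimension $d\ge m$. Write the singular value decomposition $\bG\bP_V=\sum_{i\le m}s_i\bl_i\br_i^T$, with $s_1\ge\dots\ge s_m$ and an independent random sign for each pair $(\bl_i,\br_i)$. The two frames are uniformly distributed, and they, the singular values and $\bG\bP_{V^\perp}$ are mutually independent. Put
\[
\bz_F=\chi\br_m+\bP_{V^\perp}\bG^T\bl_m,
\]
where $\chi$ is an independent copy of $\chi_d/\sqrt m$. Then $\bz_F$ is normalized Gaussian and independent of $\bl_m$. For the face found above, $\bl_m=\by$ with conditional probability $1/2$, and in that case $\bz_F\in\cO_F$. Consequently
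\begin{equation}\label{eq:facesum}
\PP\big(d(\bG,\cB)\le\sqrt\theta,\ \sigma>0\big)\le2\sum_{\dim F\ge m}\PP\big(\bz_F\in\cO_F,\ d(\bG,\cB)\le\sqrt\theta\big).
\end{equation}
Given $\bz\in\cO_F$, the variable $m\norm{\bp}^2$ has law $\chi_d^2$. Since $\norm{\bp}^2\le1+3\theta$ w.h.p., the faces with $d>(1+4\theta)m$ contribute a negligible amount in total.

For the other faces, use the bidiagonal model of Section~\ref{sec:facts}. Replace its last row by zero, and remove one Gaussian summand from the square of every other entry. This gives the model of an $(m-1)\times(d-1)$ matrix, padded with zeros. After normalization, w.h.p.\ no entry changes by more than $3\sqrt\theta$. We can therefore couple $(s_i)$ with the singular values $(s_i')_{i<m}$ of a normalized Gaussian $(m-1)\times(d-1)$ matrix, independently of the other variables, so that w.h.p.
\[
\norm{\bG-\Gp_F}\le6\sqrt\theta,\qquad\text{where }\ \Gp_F=\sum_{i<m}s_i'\bl_i\br_i^T+\bG\bP_{V^\perp}.
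\]
The exceptional event is independent of $\bz_F$, and $\sum_F\PP(\bz_F\in\cO_F)\le1$. Its total contribution to \eqref{eq:facesum} is thus negligible.

Given $(\bz_F,\bl_m)$, the matrix $\Gp_F$ is the sum of $\bl_m(\bP_{V^\perp}\bz_F)^T$ and a normalized Gaussian map from $\br_m^\perp$ to $\bl_m^\perp$. Hence $\Gp_F$ on $\{\bz_F\in\cO_F\}$ has the same law as $\Gp$ on $\{\bz\in\cO_F\}$. Summing over $F$ completes the proof.
\end{proof}

\subsection{The Planted Problem Has Scale $t_\eps$}\label{sec:three}
From here through Proposition~\ref{prop:lower}, we assume \eqref{eq:cone}, allow the larger range $m^{-2/11}\le\eps\le c$, and write $t=t_\eps$. Then $t$ is small by \eqref{eq:tupper}. Also $\theta=o(\eps^2)$ as $m\to\infty$, so $\theta=o(\eps t)$.

Put $\ell(\bv)=-\ip{\bq}{\bv}$. This function is nonnegative on $\K$ and vanishes at $\bv_0$. The decomposition $\Gp\bv=-\ell(\bv)\by_0+\bGam_0\bv$ is orthogonal.

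\begin{lemma}\label{lem:three}
The following hold w.h.p.
\begin{enumerate}
\item Every unit vector $\bv\in\K$ satisfies
\[
d(\bv,\R\bv_0)\le5\Big(t+\frac t\eps\norm{\Gp\bv}+\frac{\ell(\bv)}\eps\Big).
\]
\item Every unit vector $\by\in\R^m$ and every $\bu\in\K^\circ$ satisfy
\[
d(\by,\R\by_0)\le5\Big(t+\frac t\eps\norm{\Gp^T\by-\bu}+\frac{|\ip{\bu}{\bv_0}|}\eps\Big).
\]
\item If $\eps\le10^{-4}t$, there is $\bh\perp\bv_0$ with $2\bv_0+\bh\in\K$, $\bGam_0\bh=0$, $\ell(\bh)\le2\eps t$ and $t/100\le\norm{\bh}\le t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\bz'=\rho\bz+t\bg$ as in \eqref{eq:zeta}, and write $\zeta=\eps t$. W.h.p., up to errors $O(\theta)$,
\begin{equation}\label{eq:gram}
\norm{\bp}^2=\norm{\bp'}^2=1,\qquad\ip{\bp}{\bp'}=\rho+\zeta,\qquad\ip{\bp}{\bq'}=\ip{\bp'}{\bq}=-\zeta .
\end{equation}
This follows from concentration of $\norm{\bp}$, $\norm{\bp'}$ and $\norm{\bp-\bp'}$, the identity $\ip{\bp}{\bq'}=\rho\norm{\bp}^2+t\ip{\bp}{\bg}-\ip{\bp}{\bp'}$, and the symmetry between $\bz$ and $\bz'$. By Markov's inequality, w.h.p.\ $\bz$ is such that \eqref{eq:gram} has conditional probability at least $3/4$. Fix such a $\bz$.

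Let $\bh_*$ be the component of $\bp'$ orthogonal to $\bv_0$. We have $t\bg=\bp'+\bq'-\rho\bp-\rho\bq$, so on the event \eqref{eq:gram},
\begin{align*}
\norm{\bh_*}^2&=1-(\rho+\zeta)^2+O(\theta)\le t^2-1.9\,\eps t=:R^2,\\
t\ip{\bg}{\bh_*}&=\norm{\bh_*}^2+(\rho+\zeta)\zeta+\rho\zeta+O(\theta)=t^2+O(\theta).
\end{align*}
Note that $R\le t-0.95\eps$. On the same event, $\bh_*$ belongs to the compact convex set
\[
T_*=\{\bh\perp\bv_0\mid\norm{\bh}\le R,\ 2\bv_0+\bh\in\K,\ \ell(\bh)\le2\eps t\},
\]
which depends only on $\bz$. Comparing mean and median gives $W(T_*)\ge t-0.1\eps$. Furthermore, if $\bv=\alpha\bv_0+\bh\in\K$ with $\bh\perp\bv_0$, then $\ip{\bq'}{\bh}\le-\alpha\ip{\bq'}{\bv_0}\le2\zeta|\alpha|$. So on the event \eqref{eq:gram}, every such $\bv$ satisfies
\begin{equation}\label{eq:P}
\ip{\bg}{\bh}\le(1-0.95\eps/t)\norm{\bh}+2\eps|\alpha|+\ell(\bv)/t.
\end{equation}

\emph{Part 1.} The claim is immediate unless $2\eps|\alpha|+\ell(\bv)/t<0.4(\eps/t)\norm{\bh}$. Let $T$ be the set of directions $\bh/\norm{\bh}$ of vectors $\bv\in\K$ with this property. By \eqref{eq:P}, $W(T)\le1-0.5\eps/t$. For these vectors, \eqref{eq:G1} gives $\norm{\Gp\bv}\ge\norm{\bGam_0\bh}\ge0.4(\eps/t)\norm{\bh}$.

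\emph{Part 2.} Write $\by=\alpha\by_0+\bk$ with $\bk\perp\by_0$. By \eqref{eq:G2}, some $\bh\in T_*$ has $\ip{\bk}{\bGam_0\bh}\ge\eps\norm{\bk}/2$. Since $\ip{\bu}{2\bv_0+\bh}\le0$, we also have
\[
\ip{\bk}{\bGam_0\bh}=\alpha\ell(\bh)+\ip{\Gp^T\by}{\bh}\le2\eps t+t\norm{\Gp^T\by-\bu}+2|\ip{\bu}{\bv_0}|.
\]

\emph{Part 3.} Let $\xi=\sqrt{\eps t}\le t/100$. The convex set $T_*\times\{\xi\}$ has width $W(T_*)$ and radius at most $\sqrt{R^2+\xi^2}\le t-0.45\eps$. By \eqref{eq:G2}, no hyperplane separates its image under $[\bGam,\bgam]$ from the origin. So $\bGam\bh+\xi\bgam=0$ for some $\bh\in T_*$, and then $\bGam_0\bh=0$.

It remains to rule out $\norm{\bh}\le t/100$. For all such $\bh\in T_*$, \eqref{eq:P} gives $\ip{\bg}{\bh}\le\norm{\bh}+6\eps$, whereas
\[
1\ge\norm{(\bh,\xi)}\ge\norm{\bh}+\frac{\xi^2}{2\norm{\bh}+\xi}\ge\norm{\bh}+33\eps.
\]
The last coordinate adds $O(m^{-1/2})$ to the width, so the directions of these vectors $(\bh,\xi)$ form a set of width at most $1-20\eps$. By \eqref{eq:G1}, this set misses the kernel of $[\bGam,\bgam]$.
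\end{proof}

By \eqref{eq:cone} and concentration, we also have w.h.p.
\begin{equation}\label{eq:good}
(\bv_0)_N\ge\kappa/2,\qquad\ell(\ba)\ge\kappa/4,\qquad\norm{\Gp\ba}\le C.
\end{equation}
Define $\bar\bx\in\R^n$ by $(\bar\bx,0)+\ba=\bv_0/(\bv_0)_N$, so that $\norm{\bar\bx}\le C$. The next two propositions are deterministic consequences of Lemma~\ref{lem:three} and \eqref{eq:good}.

\subsection{No Solution Moves Farther than $Ct_\eps$}\label{sec:upper}

\begin{proposition}\label{prop:upper}
There is $c_1>0$, depending only on $M$, such that w.h.p.\ the following holds. If $\norm{\bH-\Gp}\le c_1\eps$ and $\bx$ is a minimizer for $(\bA_H,\bb_H)$, then $\norm{\bx-\bar\bx}\le Ct$.
\end{proposition}
\begin{proof}
Put $\delta=c_1\eps$. The constants $C$ below do not depend on $c_1$. By \eqref{eq:good}, $\norm{\bb_H}\le C$ and $\ip{\bb_H}{\by_0}\ge\kappa/5$. Hence, for unit vectors $\bv$ and $\by$ within a sufficiently small constant distance of $\R\bv_0$ and $\R\by_0$, respectively,
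\begin{equation}\label{eq:sign}
\begin{aligned}
v_N>0&\ \Longrightarrow\ \norm{\bv-\bv_0}\le2d(\bv,\R\bv_0)\ \text{ and }\ v_N\ge\kappa/4,\\
\ip{\bb_H}{\by}>0&\ \Longrightarrow\ \norm{\by-\by_0}\le2d(\by,\R\by_0)\ \text{ and }\ \ip{\bb_H}{\by}\ge\kappa/8.
\end{aligned}
\end{equation}

Let $\nu=\Omega(\bx)$. If $\nu>0$, normalizing a Lagrange multiplier gives a unit vector $\by$ such that $\beta=\ip{\bb_H}{\by}>0$ and $\ip{\bA_H^T\by}{\bx'}\le\beta\,\Omega(\bx')/\nu$ for all $\bx'$. With $\lambda=\mu/\nu$, it follows that
\begin{equation}\label{eq:u}
\bu=\bH^T\by-\beta(\lambda-1)\be_N\in\K^\circ,\qquad\widehat{\lambda\bx}\in\K,\qquad\ip{\bu}{\widehat{\lambda\bx}}=0.
\end{equation}

We first show that $|\nu/\mu-1|\le C\delta$. Suppose that $\nu\le\mu$. Then $\bv=\hat\bx/\norm{\hat\bx}$ lies in $\K$, and $\ell(\bv)\le\norm{\Gp\bv}\le\delta$. Part 1 of Lemma~\ref{lem:three} gives $d(\bv,\R\bv_0)\le10t+5c_1$, so $\norm{\hat\bx}\le4/\kappa$ by \eqref{eq:sign}. Since $\hat\bx-(1-\nu/\mu)\ba\in\K$, we obtain
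\[
(1-\nu/\mu)\,\ell(\ba)\le\ell(\hat\bx)\le C\delta.
\]
Suppose instead that $\nu>\mu$. Then $\bH^T\by\in\K^\circ$ and $|\ip{\bH^T\by}{\bv_0}|\le\delta$. Part 2 of the lemma gives $d(\by,\R\by_0)\le10t+5c_1$, so $\beta\ge\kappa/8$. Now $\ip{\bu}{\bv_0}\le0$ yields $\beta(1-\lambda)(\bv_0)_N\le\delta$. The claim follows in both cases.

In particular $\nu>0$, so \eqref{eq:u} applies. Let $\bv$ now be the direction of $\widehat{\lambda\bx}$. The residuals $\br=\Gp\bv$ and $\br'=\Gp^T\by-\bu$ have norm at most $C\delta$. They satisfy $\ip{\by}{\br}=\ip{\br'}{\bv}$, because $\bu\perp\bv$. With $D=\norm{\bv-\bv_0}+\norm{\by-\by_0}$, we therefore have
\[
\ell(\bv)+|\ip{\bu}{\bv_0}|=-\ip{\by_0}{\br}+\ip{\br'}{\bv_0}=\ip{\by-\by_0}{\br}+\ip{\br'}{\bv_0-\bv}\le C\delta D.
\]
Adding parts 1 and 2 of the lemma gives
\[
d(\bv,\R\bv_0)+d(\by,\R\by_0)\le Ct+Cc_1D.
\]
Since $D\le4$, the right side is small. So \eqref{eq:sign} applies, and $D\le Ct+Cc_1D$. For small $c_1$ we conclude that $D\le Ct$. Dividing $\bv$ and $\bv_0$ by their last coordinates gives $\norm{\lambda\bx-\bar\bx}\le Ct$, and $|\lambda-1|\le Ct$ finishes the proof.
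\end{proof}

\subsection{Some Solution Moves by Order $t_\eps$}\label{sec:lower}

\begin{proposition}\label{prop:lower}
Let $\eps\le10^{-4}t$. There is $C_1\ge1$, depending only on $M$, such that w.h.p.\ the following holds. If $\norm{\bar\bx}\ge1/(2M)$ and $\norm{\bH-\Gp}\le\eps$, then there are a matrix $\bA$ and a minimizer $\bx$ for $(\bA,\bb_H)$ with
\[
\norm{\bA-\bA_H}\le C_1\eps,\qquad\norm{\bx-\bar\bx}\ge t/600-C\eps.
\]
\end{proposition}
\begin{proof}
Let $\bv_1=2\bv_0+\bh$, with $\bh$ from part 3 of Lemma~\ref{lem:three}. As in Ekeland's variational principle, let $\bv$ minimize
\[
\ell(\bv)+t\norm{\bGam_0\bv}+400\eps\norm{\bv-\bv_1}
\]
over $\K$. The minimum is at most $2\eps t$, so $\norm{\Gp\bv}\le2\eps$ and $\norm{\bv-\bv_1}\le t/200$. The optimality condition provides $\bu\in\K^\circ$ and $\by=\by_0+\bk$, with $\bk\perp\by_0$, such that
\[
\ip{\bu}{\bv}=0,\qquad\norm{\bk}\le t,\qquad\norm{\Gp^T\by-\bu}\le400\eps.
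\]
Write $\bv=v_N\hat\bx_1$. We have $\kappa/2\le v_N\le3$, $\norm{\bv-2\bv_0}\le2t$ and $d(\bv,\R\bv_0)\ge t/200$. Therefore $t/600\le\norm{\bx_1-\bar\bx}\le Ct$.

Let $\bu_1$ consist of the first $n$ coordinates of $\bu$, and let $\beta=-\ip{\bu}{\ba}$. By \eqref{eq:good}, $\beta=\ip{\bb_H}{\by}+O(\eps)\ge\kappa/8$. The relations $\bu\in\K^\circ$ and $\bu\perp\bv$ imply that
\begin{equation}\label{eq:cert}
\ip{\bu_1}{\bx'}\le\beta\,\Omega(\bx')/\mu\quad\text{for all }\bx',
\end{equation}
and that both sides equal $\beta$ at $\bx_1$.

Put $\lambda=\ip{\bb_H}{\by}/\beta=1+O(\eps)$ and $\bx=\lambda\bx_1$. Then $\norm{\bx}\ge1/(4M)$. The residuals
\[
\br=\bb_H-\bA_H\bx=(1-\lambda)\bb_H-\lambda\bH\hat\bx_1,\qquad\br'=\bu_1-\bA_H^T\by
\]
are $O(\eps)$, and $\ip{\br}{\by}=\ip{\br'}{\bx}$ by the choice of $\lambda$. Hence the matrix
\[
\bA=\bA_H+\frac{\by\br'^T}{\norm{\by}^2}+\Big(\bI-\frac{\by\by^T}{\norm{\by}^2}\Big)\frac{\br\bx^T}{\norm{\bx}^2}
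\]
is within $O(\eps)$ of $\bA_H$ and satisfies $\bA\bx=\bb_H$ and $\bA^T\by=\bu_1$. The left side of \eqref{eq:cert} is constant on $\{\bx'\mid\bA\bx'=\bb_H\}$, and equality holds at $\bx$. So $\bx$ is a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $\cB$ be the set of matrices $\bH$ for which one of the two conclusions fails with $(\bA_H,\bb_H)$ in place of $(\bA_0,\bb)$. By Lemma~\ref{lem:plant} and \eqref{eq:G0}, it suffices to prove that w.h.p.\ both conclusions hold for every $\bH$ with $\norm{\bH-\Gp}\le7\sqrt\theta=o(\eps)$.

If $\norm{\bA-\bA_H}\le\eps$, then the matrix encoding $(\bA,\bb_H)$ is within $2M\eps$ of $\bH$. Part 1 follows from \eqref{eq:tscale} and Proposition~\ref{prop:upper}, applied with $3M\eps/c_1$ in place of $\eps$.

For part 2, let $\eps'=\eps/C_1$. If $\eps'>10^{-4}t_{\eps'}$, then $t_\eps\le C\eps$ and there is nothing to prove. Otherwise apply Proposition~\ref{prop:upper} with $\eps'/L$, for a large constant $L$. By \eqref{eq:tscale}, all minimizers for $(\bA_H,\bb_H)$ are within $t_{\eps'}/1200$ of $\bar\bx$. In particular $\norm{\bar\bx}\ge1/(2M)$. Proposition~\ref{prop:lower}, applied with $\eps'$, now gives $\omega(\eps)\ge t_{\eps'}/1200-C\eps$. Since $t_{\eps'}\ge t_\eps/C_1$, the claim follows.
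\end{proof}

\subsection{Both Bounds Are Attained}\label{sec:examples}
The examples replace discs by regular polygons, as in the polyhedral approximation of the Euclidean ball by Ben-Tal and Nemirovski \cite{BN}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let the unit ball $B$ of $\Omega$ be a product of $4m$ planar sets $B_j$. Of these, $k$ are regular $2L$-gons inscribed in the unit circle, with $L=\lceil\eps^{-3}\rceil$, and the rest are $[-1,1]^2$. Then $f=9^{4m-k}(4L+1)^k$ and $\norm{\bx}_\infty\le\Omega(\bx)\le2\norm{\bx}_\infty$.

The cube $m^{-1/2}[-1,1]^n$ has width $8\sqrt{2/\pi}$ and radius $\sqrt8$. By \eqref{eq:G2}, w.h.p.\ its image under $\bA_0$ contains $\bb$. Hence $\mu_0\le2/\sqrt m$ and $\norm{\bx_0}\le6$. Also $\norm{\bA_0}\le4$ w.h.p., so $\norm{\bx_0}\ge1/4$ and $\mu_0\ge c/\sqrt m$. The perturbation $(1-\eps/4)\bA_0$ shows that $\omega(\eps)\ge\eps/16$. Thus the second alternative of Lemma~\ref{lem:cone} holds, and Theorem~\ref{thm:order} gives $\omega(\eps)\asymp t_\eps$ w.h.p.

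We now estimate $\zeta$. Let $\bz_1$ consist of the first $n$ coordinates of $\bz$. Then $\bp=(\Pi_{\mu sB}\bz_1,s)$ with $s=p_N$. The variable $s$ is $1$-Lipschitz in $\bz$, with mean $\bar s\ge\kappa$. For a closed convex set $Q\ni0$ and $\lambda\ge0$, the identity $\Pi_{\lambda Q}(\lambda\bz_1)=\lambda\Pi_Q\bz_1$ gives $\norm{\Pi_{\lambda Q}\bz_1-\Pi_Q\bz_1}\le2|\lambda-1|\norm{\bz_1}$. So replacing $s$ by $\bar s$ changes $\bp$ by $O(m^{-1/2})=O(\eps^3)$ in $L^2$. Consequently
\[
\zeta(t)=\frac1m\sum_j\phi_j(t)+O(\eps^3),\qquad
\phi_j(t)=\tfrac12\E\ip{\pi_j\bxi-\pi_j\bxi'}{\bxi-\bxi'-\pi_j\bxi+\pi_j\bxi'}.
\]
Here $\bxi,\bxi'$ are $\rho$-correlated standard Gaussian vectors in $\R^2$, and $\pi_j$ is the projection onto $rB_j$, with $r=\mu\bar s\sqrt m$. We have $r\ge c$ because $\mu\ge\mu_0$ w.h.p. We have $r\le C$ because $\frac1m\sum_j\E\norm{\pi_j\bxi}^2$ is at most $2$ by \eqref{eq:cone}, while it tends to $8$ uniformly as $r\to\infty$.

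Always $0\le\phi_j\le Ct^2$. For a square, the contribution of the $i$th coordinate is at most $(\xi_i-\xi_i')^2$, and it vanishes unless $r$ or $-r$ lies between $\xi_i$ and $\xi_i'$. The sum $\xi_i+\xi_i'$ has bounded density and is independent of the difference, so $\phi_j\le Ct^3$.

For the disc of radius $r$, the Hermite expansion gives $\phi\ge(1-\rho)\E\tr(\bJ-\bJ^2)\ge ct^2$, since outside the disc the Jacobian $\bJ$ has the eigenvalue $r/\norm{\bxi}$. The projections onto the disc and onto the polygon differ by at most $\pi r/L$. So $\phi_j\ge ct^2-C\eps^3$ for the polygons.

Together with Proposition~\ref{prop:cubic}, these estimates show that $\zeta(t)\asymp t^3+kt^2/m$ up to an error $O(\eps^3)$. At $t=t_\eps$ we have $\zeta(t)=\eps t\ge\eps^2/2$, so the error can be absorbed. Thus $\eps\asymp t_\eps^2+kt_\eps/m$, which is the claim.
\end{proof}

We close with the two seminorms that motivated \cite{GLS}.

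\begin{corollary}
Assume the model of Section~\ref{sec:model} with $2m\le n\le Mm$, and let $\Omega(\bx)$ be $\norm{\bx}_1$ or $\sum_i|x_{i+1}-x_i|$. For $m^{-1/6}\le\eps\le c$, w.h.p.\ $c\,\eps\log(1/\eps)\le\omega(\eps)\le C\sqrt\eps$.
\end{corollary}
\begin{proof}
Since $f\le3^n$, we only need to check the hypotheses of Theorem~\ref{thm:main}, with a larger $M$. Almost surely $\mu_0>0$, because $\dim\ker\Omega\le1$. W.h.p.\ $\norm{\bb}$ and all singular values of $\bA_0$ are of order one. Hence $\norm{\bx_0}\ge c$, and the vector $\bh=\bx_0-\bA_0^\dagger\bb\in\ker\bA_0$ has $\Omega(\bh)\le C\sqrt m$.

Let $T$ be the set of unit vectors with $\Omega\le\delta\sqrt m$. In the total variation case, subtract from each its averages over consecutive blocks of length $L$. In both cases what remains has $\ell_1$ norm at most $L\delta\sqrt m$. Truncating the entries of $\bg$ at $L/\sqrt m$ gives
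\[
W(T)\le\sqrt{\lceil n/L\rceil/m}+L^2\delta+Ce^{-L^2/4}.
\]
This is at most $1/2$ for suitable constants $L$ and $\delta$. By \eqref{eq:G1}, $T$ misses $\ker\bA_0$, so $\norm{\bh}\le C$ and $\norm{\bx_0}\le C$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For Gaussian constraints and solutions of length of order one, the polyhedral assumption and the dependence on the dimension can be removed together. The price is a square root, and it cannot be avoided. Within the polyhedral class, a uniform Lipschitz bound at scale $\eps$ requires $\log f$ of order at least $m\log(1/\eps)$, and this order suffices for a suitable norm. The exponent $3$ in Proposition~\ref{prop:cubic} resembles the cubic law that Aldous and Percus \cite{AP} observed for near-optimal solutions of random combinatorial problems.

The upper bound on $\norm{\bx_0}$ cannot simply be dropped. For $m=n$ and $\eps$ in our range, w.h.p.\ $\bA_0$ is within $\eps/2$ of a singular matrix, and then $\omega(\eps)=\infty$. We have not optimized the restriction $\eps\ge m^{-1/6}$, although some restriction is needed in the lower bound, since each fixed polyhedral instance is calm. Our proofs rely on rotation invariance, and we do not know whether \eqref{eq:intro} holds for partial Fourier matrices.

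\end{document}
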